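# EIGENVALUES OF AN ALIGNMENT MATRIX AND LOCAL MARKOV CHAINS FOR VOLUME SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *alignment matrix* $P$ is assembled from subsets, or patches, of the rows of an $N\times\ell$ matrix $Z$ of full column rank. When $Z$ is a single column without zero entries, $-P$ is diagonally similar to the generator of a Markov chain. This fails in general for $\ell\ge2$. We show that the eigenvalues of $P$ nevertheless control two Markov chains for every $\ell$. Both sample $\ell$ rows of $Z$ with probability proportional to their squared volume, and each move stays within one patch. If the null space of $P$ is the column space of $Z$, both spectral gaps are at least the smallest nonzero eigenvalue of $P$. Equality can occur for every $\ell$, but no reverse inequality holds in general. For the chain that moves one row at a time we also obtain a logarithmic Sobolev inequality and a mixing time bound, each losing a logarithm of the worst conditioning of the nonsingular $\ell\times\ell$ submatrices of $Z$. One consequence is that the spanning trees of a connected simple graph with a cycle, linked by exchanges of adjacent edges, form a graph whose algebraic connectivity is at least that of the original graph. Another is an improved spectral gap bound for the Gibbs sampler of a finite determinantal $L$-ensemble.

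**Key words.** Alignment matrix, smallest nonzero eigenvalue, compound matrix, volume sampling, spectral gap, spanning trees.

**Subject classifications.** 15A18, 15A75, 60J27, 05C50.

## 1. Introduction

Let $Z\in\mathbb C^{N\times\ell}$ have rank $\ell<N$, and let $\boldsymbol I_1,\dots,\boldsymbol I_s$ be nonempty sets of row indices, called *patches*. Let $Z_j$ consist of the rows of $Z$ in $\boldsymbol I_j$. Pad the projector onto the orthogonal complement of $\mathsf{span}(Z_j)$ with zeros to get an $N\times N$ matrix $\Phi_j$. The sum

$$P=\sum_{j=1}^s\Phi_j \tag{1.1}$$

is the *alignment matrix*, in the general form considered by Li, Li, and Ye [13]. It originates in the LTSA method of manifold learning [20], which recovers $\mathsf{span}(Z)$ as the null space of $P$. One always has $PZ=0$. We write

$$0\le\mu_1\le\mu_2\le\dots\le\mu_{N-\ell}$$

for the eigenvalues of $P$ on $\mathsf{span}(Z)^\perp$. Thus $\mu_1>0$ exactly when $\mathsf{null}(P)=\mathsf{span}(Z)$, as happens for fully overlapped patches [13, 17]. In that case $\mu_1$ is the smallest nonzero eigenvalue, which is estimated in [13, 18, 19] because it separates the null space from the rest of the spectrum.

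For $\ell=1$ this eigenvalue has a second meaning. If $Z=z$ has no zero entry, then $-\mathsf{diag}(z)^{-1}P\,\mathsf{diag}(z)$ generates a Markov chain on the rows. The chain jumps within patches, has stationary law proportional to $|z_{(i)}|^2$, and has spectral gap $\mu_1$. For $\ell\ge2$ the signs obstruct such a reading. With one patch and the rows $(1,1),(1,2),(1,3)$, we get $6P=vv^{\mathrm T}$ for $v=(1,-2,1)^{\mathrm T}$. Since $P_{(1,2)}P_{(2,3)}P_{(3,1)}>0$, no diagonal similarity turns $-P$ into a generator. *Do the eigenvalues of $P$ still govern a Markov chain that moves within the patches?*

This paper shows that they do. The states are now sets $B$ of $\ell$ rows, and the stationary law is proportional to $|\det Z_{(B,:)}|^2$. This law is known as volume sampling [10], or as the determinantal measure of $\mathsf{span}(Z)$ [15]. The *exchange chain* resamples one selected row inside a patch, and the *block chain* resamples all selected rows inside a patch. For arbitrary patches, their spectral gaps satisfy

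$$\gamma_{\rm ex}\ge\mu_1,\qquad \gamma_{\rm bl}\ge\mu_1 .\tag{1.2}$$

If $\mu_1>0$, the mixing time of the exchange chain from the worst initial state satisfies

$$t_{\rm mix}\le 10\,(3+\log\kappa)\sum_{k=1}^{\min\{\ell,N-\ell\}}\frac1{k\mu_k},\qquad \kappa=\max_{B}\big\|ZZ_{(B,:)}^{-1}\big\|_{\rm F}^2, \tag{1.3}$$

where the maximum is over the nonsingular $Z_{(B,:)}$. When $\kappa$ is polynomial in $N$, this is $O(\mu_1^{-1}\log^2N)$, although there may be exponentially many states.

Earlier work on exchange chains treats the single patch $\boldsymbol I_1=\{1,\dots,N\}$. Rapid mixing for volume sampling was proved in [3]. For this patch the first inequality in (1.2) is contained in [2], and [9] gives a better mixing bound than (1.3); see also the recent inequalities of Ercan [12]. These results cover all matroids, but they let a row be exchanged for any other row. We know of no earlier bound of the form (1.2) or (1.3) for prescribed patches. For single-site updates of an $L$-ensemble, the best general gap bound known to us is that of Chen, Chen, Chen, Yin, and Zhang [8]. Corollary 4.2 improves it and extends it to arbitrary blocks.

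Our method uses the exterior algebra description of determinantal measures [15], and compares a Markov generator with a Hermitian matrix whose null vector encodes the stationary law. The nearest precedents for this comparison come from quantum computation. Bravyi, Gosset, and Liu [6] bound the gap of a Metropolis chain by that of a Hamiltonian, with a loss depending on ratios of ground state entries. Bravyi, Carleo, Gosset, and Liu [5] avoid the loss with a specially built chain whose rates contain these ratios and can be arbitrarily large. Our chains are ordinary conditional resampling at unit rates, and the least squares structure of $\Phi_j$ is what removes the loss.

Section 2 defines the chains and collects facts on compound matrices. Section 3 treats the exchange chain and applies the result to spanning trees. Section 4 treats the block chain and $L$-ensembles. Section 5 concludes.

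**Notation.** We follow [13]. The submatrix of $X$ with rows in $\boldsymbol I$ and columns in $\boldsymbol J$ is $X_{(\boldsymbol I,\boldsymbol J)}$, and a colon stands for all indices. The orthogonal projector onto the column space $\mathsf{span}(X)$ is $P_X$, and $P_X^\perp=I-P_X$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_{\rm F}$. We write $X\preceq Y$ if $Y-X$ is positive semi-definite, and $\lambda_k(X)$ for the $k$th smallest eigenvalue of a matrix with real spectrum. Logarithms are natural.

## 2. Alignment Matrix and Volume Sampling

Let $E_j=(I_N)_{(\boldsymbol I_j,:)}$, so that $Z_j=E_jZ$ and $\Phi_j=E_j^{\mathrm T}P_{Z_j}^\perp E_j$. We assume nothing about the ranks of the $Z_j$ or about their overlaps. The matrix $\Phi_j$ is the orthogonal projector onto the vectors that are supported in $\boldsymbol I_j$ and orthogonal to $\mathsf{span}(Z)$, and

$$x^*\Phi_jx=\min_{z\in\mathsf{span}(Z)}\ \sum_{i\in\boldsymbol I_j}|x_{(i)}-z_{(i)}|^2. \tag{2.1}$$

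The matrix $P$, the chains, and $\kappa$ depend on $Z$ only through its column space. We therefore assume $Z^*Z=I_\ell$ from now on.

Call an $\ell$-subset $B$ of $\{1,\dots,N\}$ a *basis* if $Z_{(B,:)}$ is nonsingular, and let $\mathcal B$ be the set of bases. To avoid a trivial case we assume $|\mathcal B|\ge2$. By the Cauchy–Binet formula,

$$\pi(B)=|\det Z_{(B,:)}|^2$$

is a probability distribution on $\mathcal B$. For functions on $\mathcal B$, the symbols $\mathbb E$, $\operatorname{Var}$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ refer to $L^2(\pi)$. For $h\ge0$ we put $\operatorname{Ent}(h)=\mathbb E(h\log h)-\mathbb Eh\,\log\mathbb Eh$.

DEFINITION 2.1. *Both chains run on $\mathcal B$ in continuous time. Let $B$ be the current state.*

1. *In the* exchange chain, *each pair $(i,j)$ with $i\in B\cap\boldsymbol I_j$ acts at rate $1$. It puts $S=B\setminus\{i\}$ and draws the new state from $\pi$ conditioned on*
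$$\mathcal B_{j,S}=\{S\cup\{i'\}\in\mathcal B:\ i'\in\boldsymbol I_j\}.$$
2. *In the* block chain, *each $j$ acts at rate $1$. It draws the new state from $\pi$ conditioned to agree with $B$ outside $\boldsymbol I_j$.*

Each chain is reversible with respect to $\pi$. Its transition semigroup is $e^{-t\mathcal L}$, where $\mathcal L\succeq0$ is determined by the Dirichlet form $\mathcal E(f)=\langle f,\mathcal Lf\rangle$. The two forms are

$$\mathcal E_{\rm ex}(f)=\sum_{j=1}^s\ \sum_{|S|=\ell-1}\ \min_{c\in\mathbb C}\sum_{B\in\mathcal B_{j,S}}\pi(B)|f(B)-c|^2, \tag{2.2}$$

$$\mathcal E_{\rm bl}(f)=\sum_{j=1}^s\big(\|f\|^2-\|\Pi_jf\|^2\big), \tag{2.3}$$

where $\Pi_j$ is conditional expectation given $B\setminus\boldsymbol I_j$. The *spectral gap* $\gamma=\lambda_2(\mathcal L)$ is the largest constant with $\mathcal E(f)\ge\gamma\operatorname{Var}(f)$ for all $f$. Let $h_t^B$ be the density, relative to $\pi$, of the state at time $t$ of the chain started at $B$. The *mixing time* $t_{\rm mix}$ is the least $t$ with $\frac12\mathbb E|h_t^B-1|\le\frac14$ for all $B$.

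We need some standard multilinear algebra; see [4, Chapter I]. The *compound* $C_m(X)$ is the matrix of $m\times m$ minors of $X$, with $C_0(X)=1$. It respects products and conjugate transposes. For square $X$,

$$\det(I+X)=\sum_m\operatorname{tr}C_m(X),\qquad C_m(X)=\Omega^{\mathrm T}X^{\otimes m}\Omega, \tag{2.4}$$

where $\Omega$ is the standard real isometry onto the antisymmetric tensors. The *additive compound* $A^{[\ell]}$ of a Hermitian $A\in\mathbb C^{N\times N}$ is the derivative of $C_\ell(I+tA)$ at $t=0$. Its eigenvalues are the sums of $\ell$ eigenvalues of $A$ with distinct indices, and $C_\ell(e^A)=\exp(A^{[\ell]})$.

Let $\Psi$ be a vector indexed by the $\ell$-subsets, and extend it antisymmetrically from increasing $\ell$-tuples to all $\ell$-tuples. For $S=\{i_1<\dots<i_{\ell-1}\}$, define $\Psi^S\in\mathbb C^N$ by $\Psi^S_{(i)}=\Psi(i,i_1,\dots,i_{\ell-1})$. Then

$$\Psi^*A^{[\ell]}\Psi=\sum_{|S|=\ell-1}(\Psi^S)^*A\,\Psi^S. \tag{2.5}$$

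Indeed, $\Omega\Psi$ is the antisymmetric extension divided by $\sqrt{\ell!}$. Differentiating the tensor power in (2.4) gives $\ell$ terms, each equal to $1/\ell$ times the right-hand side of (2.5). In particular, the linear map $A\mapsto A^{[\ell]}$ preserves $\preceq$.

## 3. The case of one row at a time

### 3.1. Eigenvalues

For $f:\mathcal B\to\mathbb C$, define a vector $\hat f$ indexed by all $\ell$-subsets:

$$\hat f(B)=f(B)\det Z_{(B,:)}\ \text{ for } B\in\mathcal B,\qquad \hat f(B)=0\ \text{ otherwise}.$$

The map $f\mapsto\hat f$ is an isometry, and it sends the constant $1$ to $\psi=C_\ell(Z)$. For every $(\ell-1)$-set $S$ and every $i$,

$$\psi^S_{(i)}=\det\begin{pmatrix}Z_{(i,:)}\\ Z_{(S,:)}\end{pmatrix}.$$

This is a fixed linear function of the row $Z_{(i,:)}$, so $\psi^S\in\mathsf{span}(Z)$. We may therefore take $z=c\psi^S$ in (2.1), for any $c\in\mathbb C$, and obtain

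$$(\hat f^S)^*\Phi_j\hat f^S\le\sum_{i\in\boldsymbol I_j}\big|\hat f^S_{(i)}-c\psi^S_{(i)}\big|^2=\sum_{B\in\mathcal B_{j,S}}\pi(B)|f(B)-c|^2.$$

Minimize over $c$, sum over $j$ and $S$, and use (2.2) and (2.5). This gives (3.1) below. The eigenvalue bounds then follow from the Courant–Fischer theorem, and $\lambda_2(P^{[\ell]})=\mu_1$.

THEOREM 3.1. *For every $f:\mathcal B\to\mathbb C$,*

$$\mathcal E_{\rm ex}(f)\ge\hat f^*P^{[\ell]}\hat f. \tag{3.1}$$

*Consequently $\lambda_k(\mathcal L_{\rm ex})\ge\lambda_k(P^{[\ell]})$ for $1\le k\le|\mathcal B|$. In particular, $\gamma_{\rm ex}\ge\mu_1$.*

Since every eigenvalue is controlled, a time of order $\mu_1^{-1}\log N$ suffices from a $\pi$-typical initial state when $\mu_1>0$.

COROLLARY 3.2. *For the exchange chain and all $t\ge0$,*

$$\sum_{B\in\mathcal B}\pi(B)\|h_t^B-1\|^2\le\exp\!\big(\ell(N-\ell)e^{-2\mu_1t}\big)-1.$$

*Proof.* By reversibility, the left-hand side equals $\operatorname{tr}e^{-2t\mathcal L_{\rm ex}}-1$. By Theorem 3.1 it is at most $\sum_{m\ge1}\binom\ell m\binom{N-\ell}me^{-2m\mu_1t}$. The product of the two binomial coefficients is at most $[\ell(N-\ell)]^m/m!$. ◻

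### 3.2. Entropy and mixing time

For the worst initial state we need the number $\kappa$ of (1.3). Note that $\kappa\ge\ell$, and that $Z^*Z=I$ gives

$$\operatorname{tr}\big(Z_{(B,:)}Z_{(B,:)}^*\big)^{-1}\le\kappa\qquad(B\in\mathcal B). \tag{3.2}$$

LEMMA 3.3. *Suppose $\mu_1>0$. For $1\le k\le N-\ell$ and real $f$,*

$$\operatorname{Ent}(f^2)\le\frac{\log\kappa}{\mu_k}\,\mathcal E_{\rm ex}(f)+\big[1+(k-1)\log(1+\kappa)\big]\|f\|^2 .$$

*Proof.* We may assume $\|f\|=1$. Let $V$ be the orthogonal projector onto the span of $Z$ and of orthonormal eigenvectors of $P$ for $\mu_1,\dots,\mu_{k-1}$. Then $P\succeq\mu_k(I-V)$. Put

$$M=V+\kappa^{-1}(I-V),\qquad R=C_\ell(M).$$

Since $\log M=-(\log\kappa)(I-V)$, inequality (3.1) gives

$$-\hat f^*(\log R)\hat f=(\log\kappa)\,\hat f^*(I-V)^{[\ell]}\hat f\le\frac{\log\kappa}{\mu_k}\,\mathcal E_{\rm ex}(f). \tag{3.3}$$

Next we bound the diagonal entry $r_B=\det M_{(B,B)}$ of $R$ for $B\in\mathcal B$. We have $M_{(B,B)}\preceq H+W$, where

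$$H=Z_{(B,:)}Z_{(B,:)}^*+\kappa^{-1}I,\qquad W=(V-P_Z)_{(B,B)}.$$

By (3.2) and $1+x\le e^x$, we get $\det H\le e\,\pi(B)$. Also $\|H^{-1}\|_2\le\kappa$, $0\preceq W\preceq I$, and $\mathsf{rank}(W)\le k-1$. Hence

$$r_B\le\det H\,\det(I+H^{-1/2}WH^{-1/2})\le e\,(1+\kappa)^{k-1}\pi(B). \tag{3.4}$$

Let $p$ be any positive probability vector on the $\ell$-subsets, and let $\Delta=\mathsf{diag}(r_B/p_B)$, where $B$ now runs over all $\ell$-subsets. The matrix $\Delta^{-1/2}R\Delta^{-1/2}$ is positive definite with trace $1$, so $R\preceq\Delta$. The logarithm is operator monotone [4, Chapter V], and so $\log R\preceq\log\Delta$. Therefore

$$\sum_B|\hat f(B)|^2\log\frac{p_B}{r_B}\le-\hat f^*(\log R)\hat f. \tag{3.5}$$

Let $p_B\to|\hat f(B)|^2$, which equals $\pi(B)f(B)^2$ on $\mathcal B$ and $0$ elsewhere. Inserting (3.3) and (3.4) completes the proof. ◻

REMARK 3.1. In the limit, (3.5) is a special case of the monotonicity of quantum relative entropy [14]. The use of entropy inequalities to bound mixing times, as in the next proof, follows [11].

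THEOREM 3.4. *Suppose $\mathsf{null}(P)=\mathsf{span}(Z)$. Put $b=3+\log\kappa$ and $q=\min\{\ell,N-\ell\}$. Then for real $f$,*

$$\operatorname{Ent}(f^2)\le\frac b{\mu_1}\,\mathcal E_{\rm ex}(f), \tag{3.6}$$

*and the exchange chain satisfies*

$$t_{\rm mix}\le10\,b\sum_{k=1}^q\frac1{k\mu_k}. \tag{3.7}$$

*Proof.* Rothaus's lemma [16] states that $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\mathbb Ef)^2)+2\operatorname{Var}(f)$ for real $f$ on any probability space. Apply Lemma 3.3 with $k=1$ to $f-\mathbb Ef$, and use $\operatorname{Var}(f)\le\mathcal E_{\rm ex}(f)/\mu_1$. This proves (3.6).

For (3.7), fix $B\in\mathcal B$, write $h_t=h_t^B$, and put $u(t)=\operatorname{Ent}(h_t)/b$. The matrix $Z_{(B,:)}Z_{(B,:)}^*=I-(P_Z^\perp)_{(B,B)}$ has at most $q$ eigenvalues different from $1$, and by (3.2) each is at least $1/\kappa$. Thus $\pi(B)\ge\kappa^{-q}$ and $u(0)\le q$.

The chain is irreducible because its gap is positive, so $h_t>0$ for $t>0$. From $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ we get

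$$b\,u'(t)=-\langle\log h_t,\mathcal L_{\rm ex}h_t\rangle\le-4\,\mathcal E_{\rm ex}(\sqrt{h_t}).$$

Each of $1$, $\log\kappa$, and $\log(1+\kappa)$ is at most $b$. Hence Lemma 3.3 gives $\mathcal E_{\rm ex}(\sqrt{h_t})\ge\mu_k(u(t)-k)$ for $1\le k\le q$. While $2k\le u\le2k+2$, we therefore have $u'\le-4k\mu_k/b$. The nonincreasing function $u$ spends time at most $b/(2k\mu_k)$ in this range, and so

$$\operatorname{Ent}(h_{t_1})\le2b\qquad\text{for}\quad t_1=\frac b2\sum_{k=1}^q\frac1{k\mu_k}.$$

Write $h_{t_1}=g+g'$, where $g$ equals $h_{t_1}$ on $\{h_{t_1}\le e^{17b}\}$ and vanishes elsewhere. Then $\|g\|^2\le e^{17b}$. Since $x\log x\ge-1/e$ and $b\ge3$,

$$\mathbb Eg'\le\frac{2b+1/e}{17b}\le\frac18 .$$

Use the spectral gap for $g-\mathbb Eg$, and contraction in $L^1(\pi)$ for $g'-\mathbb Eg'$, to get

$$\mathbb E|h_{t_1+t}-1|\le e^{17b/2-\mu_1t}+\tfrac14 .$$

At $t=9b/\mu_1$ the right-hand side is at most $e^{-3/2}+\frac14<\frac12$. Hence $t_{\rm mix}\le t_1+9b/\mu_1$, which implies (3.7). ◻

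REMARK 3.2. After (3.1), we used only reversibility, $P\succeq0$, and $PZ=0$. All the conclusions above therefore hold for any $\pi$-reversible chain and any $A\succeq0$ with $AZ=0$ and $\mathcal E(f)\ge\hat f^*A^{[\ell]}\hat f$, with $A$ in place of $P$.

### 3.3. Spanning trees

Let $G$ be a connected simple graph with $n$ vertices and $N\ge n$ edges. A *pivot* turns one spanning tree into another by exchanging two edges that have a common endpoint. The *pivot graph* of $G$ has the spanning trees as vertices and the pivots as edges. The algebraic connectivity of a graph is the second smallest eigenvalue of its Laplacian.

THEOREM 3.5. *Let $G$ be as above, with nonzero Laplacian eigenvalues $a_1\le\dots\le a_{n-1}$.*

1. *The algebraic connectivity of the pivot graph is at least $a_1$. Equality holds when $G$ is a cycle or a complete graph.*
2. *The walk that performs each available pivot at rate $1$ satisfies*
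$$t_{\rm mix}\le30\,(1+\log n)\sum_{k=1}^{n-1}\frac1{ka_k}.$$

*Proof.* Let $D\in\mathbb R^{N\times n}$ be an oriented incidence matrix, so that $D^{\mathrm T}D$ is the Laplacian. Take $\mathsf{span}(Z)=\mathsf{null}(D^{\mathrm T})$, the space of flows, with $\ell=N-n+1$.

An $\ell$-set $B$ is a basis exactly when no nonzero flow vanishes on it, that is, when its complement is a spanning tree. The columns of $ZZ_{(B,:)}^{-1}$ are then the signed fundamental cycles of that tree. Hence $\kappa\le\ell n\le n^3$. For two bases, both $Z_{(B',:)}Z_{(B,:)}^{-1}$ and its inverse are integer matrices, so $\pi$ is uniform.

If $\psi^S=0$, then $\hat f^S=0$. Otherwise the complement of $S$ is a spanning tree plus one edge, and so has a unique cycle. The flow $\psi^S$ vanishes on $S$. It is thus supported on this cycle, with entries of modulus $|\mathcal B|^{-1/2}$. The vector $D^{\mathrm T}\hat f^S$ vanishes at vertices off the cycle. At a vertex $v$ with cycle edges $e$ and $e'$, the relation $D^{\mathrm T}\psi^S=0$ gives

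$$\big|(D^{\mathrm T}\hat f^S)_{(v)}\big|^2=|\mathcal B|^{-1}\,\big|f(S\cup\{e\})-f(S\cup\{e'\})\big|^2.$$

Every edge $\{B,B'\}$ of the pivot graph arises from exactly one such pair $(S,v)$. By (2.5),

$$\hat f^*(DD^{\mathrm T})^{[\ell]}\hat f=\frac1{|\mathcal B|}\sum_{\{B,B'\}}|f(B)-f(B')|^2, \tag{3.8}$$

which is the Dirichlet form of the pivot walk. The nonzero eigenvalues of $DD^{\mathrm T}$ are $a_1,\dots,a_{n-1}$. Both inequalities now follow from Remark 3.2 with $A=DD^{\mathrm T}$.

The pivot graph of a cycle is a cycle of the same length, which gives the first equality case. For the complete graph, $a_1=n$. Let $f$ be the degree of a fixed vertex $w$ in the tree. By the Prüfer code, $f-1$ is binomial with parameters $n-2$ and $1/n$, so $\operatorname{Var}(f)=(n-1)(n-2)/n^2$.

A pivot changes $f$ by at most $1$. It increases $f$ exactly when it adds an edge $vw$ and removes the first edge of the tree path from $v$ to $w$. There are $n-1-f$ such pivots. Thus (3.8) equals $\mathbb E(n-1-f)=(n-1)(n-2)/n$, and the Rayleigh quotient of $f$ is $n$. ◻

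REMARK 3.3. Let the patch $\boldsymbol I_v$ consist of the edges at $v$. The exchange chain is then the pivot walk at half speed. If $G$ has no cut vertex, $DD^{\mathrm T}=\sum_v\deg(v)\Phi_v$ is a weighted alignment matrix. Item 1 resembles Aldous's conjecture, proved in [7], that the interchange process on a graph has the same gap as the random walk. Here we claim only an inequality for general $G$.

## 4. The case of more than one row at a time

The argument of Section 3 does not carry over to the block chain. For a single patch containing all rows, $\|\mathcal L_{\rm bl}\|_2=1$ whereas $\|P^{[\ell]}\|_2=\min\{\ell,N-\ell\}$, so the analogue of (3.1) is false in general. We replace additive compounds by multiplicative ones.

Choose $Y$ so that $(Z\ \ Y)$ is unitary, and let $\boldsymbol J_j$ be the complement of $\boldsymbol I_j$. Let $Q_j$ and $Q_j'$ be the orthogonal projectors onto the column spaces of $Y_{(\boldsymbol J_j,:)}^*$ and $Z_{(\boldsymbol J_j,:)}^*$, respectively. Both are zero if $\boldsymbol J_j$ is empty. A vector $Ya$ is supported in $\boldsymbol I_j$ exactly when $Q_ja=0$. Therefore

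$$\Phi_j=Y(I-Q_j)Y^*,\qquad \mu_1=s-\Big\|\sum_jQ_j\Big\|_2 . \tag{4.1}$$

Likewise $\mu_1'=s-\|\sum_jQ'_j\|_2$ is the corresponding eigenvalue of the alignment matrix of $Y$ with the same patches. Put $\Theta_j=Q_j\otimes\overline{Q_j'}$, where the bar denotes entrywise conjugation.

THEOREM 4.1. *For arbitrary patches,*

$$\gamma_{\rm bl}\ \ge\ s-\Big\|\sum_{j=1}^s\Theta_j\Big\|_2\ \ge\ \max\{\mu_1,\mu_1'\}. \tag{4.2}$$

*The first inequality is an equality, for every $Z$, when each patch omits exactly one row.*

*Proof.* The second inequality follows from $\Theta_j\preceq Q_j\otimes I$ and $\Theta_j\preceq I\otimes\overline{Q_j'}$.

For the first, let $T=\mathsf{diag}(t_1,\dots,t_N)$ be such that $Z^*TZ$ is nonsingular, and put

$$g_T(B)=\frac{\prod_{i\in B}t_i}{\det(Z^*TZ)},\qquad X_T=Y^*TZ\,(Z^*TZ)^{-1}.$$

For any index set $\boldsymbol J$, the $g_T$ with $t_i=1$ for $i\notin\boldsymbol J$ span the functions of $B\cap\boldsymbol J$. Indeed, suppose such a function $h$ is orthogonal to all of them. Then the polynomial $\sum_B\pi(B)\overline{h(B)}\prod_{i\in B\cap\boldsymbol J}t_i$ vanishes near $(1,\dots,1)$. All its coefficients vanish, and so $h=0$.

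Since $TZ(Z^*TZ)^{-1}=Z+YX_T$, we have $\hat g_T=C_\ell(Z+YX_T)$. With $q=\min\{\ell,N-\ell\}$, the Cauchy–Binet formula and (2.4) give

$$\langle g_{T'},g_T\rangle=\det(I+X_{T'}^*X_T)=\sum_{m=0}^q\operatorname{tr}\big[C_m(X_{T'})^*C_m(X_T)\big].$$

Hence $g_T\mapsto(C_m(X_T))_{m=0}^q$ extends to a linear isometry $U$ from $L^2(\pi)$ into

$$\mathcal F=\bigoplus_{m=0}^q\mathbb C^{\binom{N-\ell}m\times\binom\ell m},$$

equipped with the Frobenius inner product. Taking $T=I$ shows that $U1=(1,0,\dots,0)$. Let $\Gamma_j$ be the orthogonal projector on $\mathcal F$ that acts on the $m$th summand by $W\mapsto C_m(Q_j)\,W\,C_m(Q_j')$.

We claim that $U$ maps the range of $\Pi_j$ into the range of $\Gamma_j$. It suffices to check $g_T$ for $T=I+\Delta$, with $\Delta$ diagonal and supported in $\boldsymbol J_j$. Then $Y^*TZ=Y^*\Delta Z$, so $Q_jX_T=X_T$. If $Q_j'a=0$, then $\Delta Za=0$, and hence $Z^*TZa=a$ and $X_Ta=0$. Thus $X_T=Q_jX_TQ_j'$, and taking compounds proves the claim. It follows that $\|\Pi_jf\|^2=\langle U\Pi_jf,\Gamma_jUf\rangle$, and so

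$$\|\Pi_jf\|\le\|\Gamma_jUf\|. \tag{4.3}$$

On the $m$th summand, $\Gamma_j$ has the matrix $C_m(Q_j)\otimes C_m(\overline{Q_j'})$. By (2.4) and a reordering of tensor factors, this is the compression of $\Theta_j^{\otimes m}$ by an isometry that does not depend on $j$. Since $\Theta_j$ is an orthogonal projector,

$$\Theta_j^{\otimes m}\preceq\Theta_j\otimes I\otimes\dots\otimes I\qquad(m\ge1).$$

Thus $\sum_j\Gamma_j$ has norm at most $\|\sum_j\Theta_j\|_2$ on every summand with $m\ge1$. If $\mathbb Ef=0$, the component of $Uf$ with $m=0$ vanishes, and (4.3) yields

$$\sum_j\|\Pi_jf\|^2\le\Big\|\sum_j\Theta_j\Big\|_2\|f\|^2.$$

In view of (2.3), this proves (4.2).

Finally, suppose $\boldsymbol J_j=\{i\}$, and let $e_i$ be the $i$th column of $I_N$. The range of $\Gamma_j$ is spanned by $U1$ and $(0,Y^*e_ie_i^{\mathrm T}Z,0,\dots,0)$. The latter is the image under $U$ of $\partial g_T/\partial t_i$ at $T=I$, a function in the range of $\Pi_j$. Hence $\Gamma_j=U\Pi_jU^*$. If this holds for every $j$, the norm of $\sum_j\Pi_j$ on functions of mean zero equals $\|\sum_j\Theta_j\|_2$. ◻

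REMARK 4.1. The reduction to $m=1$ is an antisymmetric counterpart of the reduction to linear functions in Amit's analysis of the Gaussian Gibbs sampler [1].

The next two examples show how far (1.2) is sharp.

EXAMPLE 4.1. Let $z\in\mathbb C^n$, $n\ge2$, be a unit vector without zero entries, and let $P_0$ be its alignment matrix for patches $\boldsymbol A_1,\dots,\boldsymbol A_s$. Take $Z=I_\ell\otimes z$, and let $\boldsymbol I_j$ consist of the copies of $\boldsymbol A_j$ in all $\ell$ blocks. Then $P=I_\ell\otimes P_0$, and $\pi$ selects one row from each block independently. If $f$ depends only on the row selected in the first block, both Dirichlet forms equal $x^*P_0x$ with $x_{(i)}=f(i)z_{(i)}$. Hence

$$\gamma_{\rm ex}=\gamma_{\rm bl}=\mu_1,$$

so (1.2) is attained for every $\ell$.

Now let $z$ have equal entries, and use one patch containing all rows. Then $\mu_1=1$ and $\kappa=\ell n$. For $f$ equal to $\sqrt n$ times the indicator of $1\in B$, we get $\operatorname{Ent}(f^2)=\log n$ and $\mathcal E_{\rm ex}(f)<1$. Letting $n\to\infty$ shows that the coefficient of $\log\kappa$ in (3.6) cannot be lowered for any $\ell$.

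EXAMPLE 4.2. Before orthonormalization, let $Z$ have the rows $(1,i)$ for $1\le i\le5$, and take the patches $\{1,2,3\}$ and $\{3,4,5\}$. Then $\mathsf{rank}(P)=2$, so $\mu_1=0$. Every pair of rows is a basis and both chains are irreducible, so both gaps are positive. Thus (1.2) cannot be reversed with any constant.

### 4.1. Determinantal $L$-ensembles

Let $L\in\mathbb C^{n\times n}$ be positive semi-definite and nonzero, and put $M=I+L$. The *$L$-ensemble* is the law

$$\nu(A)=\det L_{(A,A)}/\det M,\qquad A\subset\{1,\dots,n\}.$$

Given nonempty blocks $\boldsymbol A_1,\dots,\boldsymbol A_s\subset\{1,\dots,n\}$, its Gibbs sampler resamples each $A\cap\boldsymbol A_j$ at rate $1$, conditionally on $A\setminus\boldsymbol A_j$. Let $F_j=(I_n)_{(\boldsymbol A_j,:)}$.

COROLLARY 4.2. *The spectral gap of this Gibbs sampler is at least*

$$\lambda_1\Big(\sum_{j=1}^sF_j^{\mathrm T}(F_jMF_j^{\mathrm T})^{-1}F_j\,M\Big). \tag{4.4}$$

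*In particular, suppose the blocks are the $n$ single sites. Let $r=\max_iL_{(i,i)}$, and let $\theta\in[0,1]$ satisfy $L\succeq\theta\,\mathsf{diag}(L_{(1,1)},\dots,L_{(n,n)})$. Then the gap is at least*

$$\frac{1+\theta r}{1+r}. \tag{4.5}$$

*Proof.* Take $N=2n$, $\ell=n$, and

$$Z=\begin{pmatrix}L^{1/2}\\ I\end{pmatrix}M^{-1/2},\qquad Y=\begin{pmatrix}I\\ -L^{1/2}\end{pmatrix}M^{-1/2},\qquad \boldsymbol I_j=\boldsymbol A_j\cup\{n+1,\dots,2n\}.$$

Then $(Z\ \ Y)$ is unitary. The probability under $\pi$ that $B\cap\{1,\dots,n\}=A$ is

$$\frac1{\det M}\sum_{|C|=|A|}\big|\det(L^{1/2})_{(A,C)}\big|^2=\nu(A).$$

On functions of $A$, the projector $\Pi_j$ is conditional expectation given $A\setminus\boldsymbol A_j$. The gap of the Gibbs sampler is therefore at least $\gamma_{\rm bl}$, and so at least $\mu_1$.

The range of $Q_j$ is spanned by the columns of $M^{-1/2}$ with indices outside $\boldsymbol A_j$. Its orthogonal complement is $\mathsf{span}(M^{1/2}F_j^{\mathrm T})$, so

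$$I-Q_j=M^{1/2}F_j^{\mathrm T}(F_jMF_j^{\mathrm T})^{-1}F_jM^{1/2}.$$

By (4.1) and a similarity, $\mu_1$ equals (4.4).

For single sites, let $\Lambda$ be the diagonal part of $L$. Then (4.4) is $\lambda_1((I+\Lambda)^{-1}M)$, and $M\succeq I+\theta\Lambda\succeq\frac{1+\theta r}{1+r}(I+\Lambda)$. ◻

REMARK 4.2. The matrix in (4.4) is $I+L$ preconditioned by the additive Schwarz method with subdomains $\boldsymbol A_j$. Lower eigenvalue bounds for that method thus apply to the sampler.

For single sites, Chen et al. [8] proved the gap bound $1/(1+r)$ in our time scale. This is (4.5) with $\theta=0$. For nonsingular $L$ one can take $\theta>0$, and (4.5) is strictly larger. It also stays above $\theta$ when $L$ is replaced by $\Delta L\Delta$ for any positive diagonal $\Delta$, while $1/(1+r)$ can tend to zero. The paper [8] proves a modified logarithmic Sobolev inequality as well, which we do not improve.

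## 5. Conclusions

For every $\ell$, the eigenvalues of an alignment matrix bound the speed of volume sampling by moves within its patches. When $\mathsf{null}(P)=\mathsf{span}(Z)$, the smallest nonzero eigenvalue is a lower bound for the gaps of both the exchange chain and the block chain. Together with $\kappa$, the nonzero eigenvalues also bound the mixing time of the exchange chain. Any lower bound on $\mu_1$, such as the recursive bound of [13] for fully overlapped patches, is therefore a convergence guarantee for both chains. In the other direction, any nonconstant function on the bases gives the upper bound $\mu_1\le\mathcal E(f)/\operatorname{Var}(f)$.

Two questions remain open.

1. Can the sum in (3.7) always be replaced by a constant multiple of $1/\mu_1$? Our bound gives this when $\mu_k/\mu_1$ grows at least like a fixed positive power of $k$. In general it carries an extra factor of order at most $1+\log\ell$.
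2. By Example 4.2, the chains can have a gap when $\mu_1=0$. For which $Z$ and which patches are the gaps comparable to $\mu_1$? In particular, which graphs give equality in Theorem 3.5?

## REFERENCES

[1] Y. Amit, *Convergence properties of the Gibbs sampler for perturbations of Gaussians*, Ann. Statist., 24 (1996), pp. 122–140.

[2] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant, *Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid*, Ann. of Math., 199 (2024), pp. 259–299.

[3] N. Anari, S. Oveis Gharan, and A. Rezaei, *Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes*, in Proceedings of the 29th Conference on Learning Theory, 2016, pp. 103–115.

[4] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[5] S. Bravyi, G. Carleo, D. Gosset, and Y. Liu, *A rapidly mixing Markov chain from any gapped quantum many-body system*, Quantum, 7 (2023), 1173.

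[6] S. Bravyi, D. Gosset, and Y. Liu, *How to simulate quantum measurement without computing marginals*, Phys. Rev. Lett., 128 (2022), 220503.

[7] P. Caputo, T. M. Liggett, and T. Richthammer, *Proof of Aldous' spectral gap conjecture*, J. Amer. Math. Soc., 23 (2010), pp. 831–851.

[8] X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang, *Rapid mixing on random regular graphs beyond uniqueness*, arXiv:2504.03406, 2025.

[9] M. Cryan, H. Guo, and G. Mousa, *Modified log-Sobolev inequalities for strongly log-concave distributions*, Ann. Probab., 49 (2021), pp. 506–525.

[10] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[11] P. Diaconis and L. Saloff-Coste, *Logarithmic Sobolev inequalities for finite Markov chains*, Ann. Appl. Probab., 6 (1996), pp. 695–750.

[12] E. Ercan, *Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids*, arXiv:2611.00626, 2026.

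[13] C.-K. Li, R.-C. Li, and Q. Ye, *Eigenvalues of an alignment matrix in nonlinear manifold learning*, Commun. Math. Sci., 5 (2007), pp. 313–329.

[14] G. Lindblad, *Completely positive maps and entropy inequalities*, Comm. Math. Phys., 40 (1975), pp. 147–151.

[15] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

[16] O. S. Rothaus, *Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities*, J. Funct. Anal., 64 (1985), pp. 296–313.

[17] Q. Ye, H. Zha, and R.-C. Li, *Analysis of an alignment algorithm for nonlinear dimensionality reduction*, BIT, 47 (2007), pp. 873–885.

[18] Q. Ye and W. Zhi, *Eigenvalue bounds for an alignment matrix in manifold learning*, Linear Algebra Appl., 436 (2012), pp. 2944–2962.

[19] H. Zha and Z. Zhang, *Spectral properties of the alignment matrices in manifold learning*, SIAM Rev., 51 (2009), pp. 545–566.

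[20] Z. Zhang and H. Zha, *Principal manifolds and nonlinear dimensionality reduction via tangent space alignment*, SIAM J. Sci. Comput., 26 (2004), pp. 313–338.
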